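# ON MULTIVARIATE DISCRETE MOMENT PROBLEMS: A SHORT PROOF OF THE MIN ALGORITHM IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multivariate discrete moment problem (MDMP) asks for bounds on $E[f(X_1,\dots,X_s)]$ when a finite grid supporting the random vector and some of its moments are known. Mádi-Nagy [*SIAM J. Optim.*, 19 (2009)] treated the case where the data are the moments of the pairs $(X_1,X_j)$ up to total order $m$ and those of each $X_j$ up to order $m_j\ge m$. He proved that his Min Algorithm produces dual feasible bases, provided that certain divided differences of $f$ are nonnegative. This paper gives a short proof of that theorem in its full generality. We expand $f$ in its Newton series on the whole grid, so that the interpolation error is the sum of the omitted terms. Their subscripts split into rectangular blocks, and each block sums to a single divided difference times a product of linear factors. The only interpolation result used is Newton's formula in one variable.

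**Key words.** discrete moment problem, multivariate Lagrange interpolation, Newton series, linear programming, expectation bounds

**AMS subject classifications.** 62H99, 90C05, 65D05

## 1. Introduction.

### 1.1. Discrete moment problems.

Suppose that a random variable has a known finite support and that its first few moments are given. The extreme values of the expectation of a function of this variable are then the optima of a linear program. This problem was studied by Prékopa [8] and by Samuels and Studden [11]. Prékopa described its dual feasible bases under a sign condition on the divided differences of the function. Each such basis gives a bound without solving the ill-conditioned program.

The multivariate problem is due to Prékopa [9], [10]. Mádi-Nagy and Prékopa [6] constructed a large family of dual feasible bases in two dimensions by their Min Algorithm, and Mádi-Nagy [5] extended it to any dimension.

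### 1.2. The multivariate problem.

Let $\mathbf X=(X_1,\dots,X_s)$ take its values in $Z=Z_1\times\dots\times Z_s$, where $Z_j\subset\mathbb R$ has $n_j+1$ elements. Fix integers $m,m_1,\dots,m_s$ with $1\le m\le m_j\le n_j$. These inequalities are implicit in the definition of the bases in [5]. With $e_j$ denoting the $j$th unit vector, the moments $\mu_\alpha=E[X_1^{\alpha_1}\cdots X_s^{\alpha_s}]$ are given for $\alpha$ in

$$
H=\{ke_j\mid 0\le k\le m_j,\ 1\le j\le s\}\ \cup\ \{ie_1+ke_j\mid i,k\ge1,\ i+k\le m,\ 2\le j\le s\}. \tag{1.1}
$$

For a function $f:Z\to\mathbb R$, the MDMP is

$$
\min\sum_{\mathbf z\in Z}f(\mathbf z)p_{\mathbf z}
\quad\text{subject to}\quad
\sum_{\mathbf z\in Z}\mathbf z^\alpha p_{\mathbf z}=\mu_\alpha\ \ (\alpha\in H),\qquad \mathbf p\ge\mathbf 0. \tag{1.2}
$$

The main theorem of [5], Theorem 4.2 there, states that the Min Algorithm yields dual feasible bases of (1.2) when $f$ satisfies Assumption 1 of section 4. Its proof, the only earlier one known to us, depends on a remainder formula [5, Theorem 3.1]. That formula is written down in advance and verified by three successive computations. The first is imported from [6], the second merges the bivariate terms, and the third restores the remaining variables one at a time.

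**We replace all three computations by a partition of the subscripts outside $H$.** One lemma, which is Newton's formula applied in each variable separately, sums every block of the partition. No induction on the dimension or on the order is needed, and no result of [5] or [6] is assumed. The remainder formula of [5] comes out as well.

The theorem, the algorithm, and the parity idea behind the final sign check belong to [5] and [6]. Interpolation on a lower set by a truncated Newton series is well known; see Dyn and Floater [2] and Cohen and Migliorati [1]. Partitions into blocks of the kind used here are known in commutative algebra as Stanley decompositions [12], [7]. Disjoint decompositions of sets of monomials have also been used to obtain error formulas for ideal interpolation [3]. Our contribution is to apply such a partition to the Newton series so that only the divided differences in Assumption 1 appear.

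Section 2 recalls how (1.2) is related to interpolation. Section 3 derives the remainder formula, section 4 proves the main theorem, and section 5 gives an example.

## 2. The MDMP and Lagrange interpolation.

A linear combination of the monomials $\mathbf z^\alpha$, $\alpha\in H$, is called an *$H$-type polynomial*. Write the constraints of (1.2) as $A\mathbf p=\mathbf b$, so that the column belonging to $\mathbf z$ is $\mathbf a_{\mathbf z}=(\mathbf z^\alpha)_{\alpha\in H}$. A basis $B$ is *dual feasible* if $\mathbf f_B^TB^{-1}\mathbf a_{\mathbf z}\le f(\mathbf z)$ for all $\mathbf z\in Z$, and *primal feasible* if $B^{-1}\mathbf b\ge\mathbf 0$. The following fact is standard.

**THEOREM 2.1.** *Let $U\subset Z$ have $|H|$ points, and suppose that every function on $U$ is interpolated by an $H$-type polynomial. Then the columns belonging to $U$ form a basis $B$, and the interpolant $L$ of $f$ is unique. If $L\le f$ on $Z$, then $B$ is dual feasible and $E[f(\mathbf X)]\ge E[L(\mathbf X)]$. This bound is sharp if $B$ is also primal feasible.*

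*Proof.* The interpolation conditions form the square system $\mathbf y^TB=\mathbf f_B^T$. It is solvable for every right-hand side, so $B$ is nonsingular and $L(\mathbf z)=\mathbf f_B^TB^{-1}\mathbf a_{\mathbf z}$. Thus $L\le f$ is exactly dual feasibility. Taking expectations gives the bound $E[L(\mathbf X)]=\mathbf f_B^TB^{-1}\mathbf b$. If $B^{-1}\mathbf b\ge\mathbf 0$, this vector is a distribution on $U$ that has the given moments and attains the bound. □

We write $[x_0,\dots,x_k;g]$ for the usual divided difference, which is symmetric in its points. Newton's formula [4, Chapter 6] states that, for distinct $x_0,\dots,x_{k-1},t$,

$$
g(t)=\sum_{i<k}[x_0,\dots,x_i;g]\prod_{l<i}(t-x_l)+[x_0,\dots,x_{k-1},t;g]\prod_{l<k}(t-x_l). \tag{2.1}
$$

Let $Y_j\subset Z_j$ have $\beta_j+1$ elements, $j=1,\dots,s$. Taking the divided difference on $Y_j$ in the $j$th variable, for every $j$, gives $[Y_1;\dots;Y_s;f]$, a *divided difference of order $\beta$*.

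## 3. A theorem on multivariate Lagrange interpolation.

In this section $f$ is arbitrary, and each $Z_j$ is listed in an arbitrary order as $z_{j0},\dots,z_{jn_j}$. Let $N=\prod_j\{0,\dots,n_j\}$ and

$$
w_{jk}(t)=\prod_{l<k}(t-z_{jl}),\qquad
w_\alpha(\mathbf z)=\prod_{j=1}^sw_{j\alpha_j}(z_j).
$$

For $\alpha\in N$ put

$$
c_\alpha=[z_{10},\dots,z_{1\alpha_1};\dots;z_{s0},\dots,z_{s\alpha_s};f].
$$

The interpolation points and the polynomial will be

$$
Z_H=\{(z_{1\gamma_1},\dots,z_{s\gamma_s})\mid\gamma\in H\},\qquad
L=\sum_{\alpha\in H}c_\alpha w_\alpha. \tag{3.1}
$$

**DEFINITION 3.1.** *A* block *with* corner $\beta$ *is the set $C$ of all $\alpha\in N$ that satisfy, for each $j$, one prescribed condition: either $\alpha_j=\beta_j$ (a* fixed *coordinate) or $\alpha_j\ge\beta_j$ (a* free *coordinate). If $w_\beta(\mathbf z)\ne0$, let*

$$
D_C(\mathbf z)=[Y_1;\dots;Y_s;f],\qquad
Y_j=\{z_{jl}\mid l<\beta_j\}\cup
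\begin{cases}\{z_{j\beta_j}\}&\text{if $j$ is fixed,}\\ \{z_j\}&\text{if $j$ is free.}\end{cases}
$$

*This is a divided difference of order $\beta$. If $w_\beta(\mathbf z)=0$, let $D_C(\mathbf z)=0$.*

We use the following blocks. Coordinates that are not mentioned are fixed at $0$.

| Type | Conditions on $\alpha$ | Corner $\beta$ | One block for each |
|---|---|---|---|
| (a) | $\alpha_j\ge m_j+1$ | $(m_j+1)e_j$ | $1\le j\le s$ |
| (b) | $\alpha_1\ge m+1-k$, $\ \min(\alpha_j,m)=k$ | $(m+1-k)e_1+ke_j$ | $2\le j\le s$, $\ 1\le k\le m$ |
| (c) | $\alpha_1,\dots,\alpha_{h-1}\ge0$, $\ \alpha_h\ge1$, $\ \alpha_j\ge1$ | $e_h+e_j$ | $2\le h<j\le s$ |

In type (b), coordinate $j$ is fixed if $k<m$ and free if $k=m$. If $m_j=n_j$, the $j$th block of type (a) is empty and its $w_\beta$ vanishes on $Z$.

**THEOREM 3.1.** *The polynomial $L$ is of $H$-type and agrees with $f$ on $Z_H$. Moreover,*

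$$
f(\mathbf z)-L(\mathbf z)=\sum_C w_\beta(\mathbf z)D_C(\mathbf z),\qquad \mathbf z\in Z, \tag{3.2}
$$

*where $C$ runs over the blocks of the table and $\beta$ is the corner of $C$.*

The proof uses one lemma.

**LEMMA 3.2.** *For any block $C$ with corner $\beta$ and any $\mathbf z\in Z$,*

$$
\sum_{\alpha\in C}c_\alpha w_\alpha(\mathbf z)=w_\beta(\mathbf z)D_C(\mathbf z). \tag{3.3}
$$

*Proof of Lemma 3.2.* Since $w_\beta$ divides every $w_\alpha$ in the sum, we may assume that $w_\beta(\mathbf z)\ne0$. Both sides are linear in $f$, and the products $f_1(z_1)\cdots f_s(z_s)$ span all functions on $Z$. For such a product both sides factor over the coordinates. It is therefore enough to treat $s=1$, where we denote the listed points by $x_0,\dots,x_n$.

If the coordinate is fixed, the two sides coincide by definition. Suppose that it is free. We have $f(z)=\sum_{i=0}^nc_iw_i(z)$ on $Z$: for $z=x_k$ this is (2.1) with $t=x_k$, because the terms with $i>k$ vanish. Subtracting the terms with $i<\beta$ and using (2.1) with $k=\beta$ gives (3.3). □

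*Proof of Theorem 3.1.* The lemma with $\beta=0$ and all coordinates free gives $f=\sum_{\alpha\in N}c_\alpha w_\alpha$ on $Z$. Hence

$$
f-L=\sum_{\alpha\in N\setminus H}c_\alpha w_\alpha\quad\text{on }Z. \tag{3.4}
$$

The set $H$ is a lower set: $0\le\alpha\le\gamma\in H$ implies $\alpha\in H$. So $L$ is of $H$-type. Also, $w_\alpha(z_{1\gamma_1},\dots,z_{s\gamma_s})=0$ unless $\alpha\le\gamma$, so (3.4) vanishes on $Z_H$.

The blocks of the table partition $N\setminus H$. Indeed, a vector $\alpha$ with a single nonzero coordinate lies outside $H$ exactly when it is of type (a). If there are several nonzero coordinates, let $h<j$ be the last two. The case $h\ge2$ is type (c), and such vectors are never in $H$. If $h=1$, then $\alpha\notin H$ means $\alpha_1+\alpha_j>m$, which is type (b) with $k=\min(\alpha_j,m)$. In each case $\alpha$ determines its block.

Summing (3.4) block by block with Lemma 3.2 gives (3.2). □

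*Remark 3.1.* In [5], the points that we list as $z_{jm},\dots,z_{jm_j}$ carry the subscripts of a set $K_j$. After this renumbering, $Z_H$ and $L$ are the $Z_I$ and $L_I$ of [5]. The blocks of types (a), (b), and (c) give the sums $R_{1I}$, $R_{2I}$, and $R_{3I}$ of [5], term by term.

Formula (3.2) also holds at a point $\mathbf z\notin Z$. Append each new coordinate $z_j$ to the end of its list, extend $f$ arbitrarily where it is undefined, and apply the theorem to the larger grid. Thus Theorem 3.1 of [5] is recovered in full.

## 4. Bounds for the MDMP.

**Assumption 1.** All divided differences of $f$ on $Z$ of the following orders are nonnegative:

(a) $(m_j+1)e_j$, for $1\le j\le s$;

(b) $(m+1-k)e_1+ke_j$, for $2\le j\le s$ and $1\le k\le m$;

(c) $e_h+e_j$, for $2\le h<j\le s$.

These orders are the corners of our blocks. The assumption in [5] implies Assumption 1, since it requires (a) and the nonnegativity of all bivariate divided differences of order $m+1$ and all mixed ones of order two.

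We state the algorithm of [5] in terms of signs $\varepsilon_{jk}=\pm1$, $0\le k<m$, and their products $\sigma_j=\varepsilon_{j0}\cdots\varepsilon_{j,m-1}$.

**Min Algorithm.**

*Step 1.* Choose $\varepsilon_{10},\dots,\varepsilon_{1,m-1}$ arbitrarily. For $j\ge2$ put

$$
\varepsilon_{j0}=\sigma_1,\qquad \varepsilon_{jk}=\varepsilon_{1,m-k}\quad(1\le k<m). \tag{4.1}
$$

*Step 2.* For each $j$ and for $k=0,\dots,m-1$ in turn, let $z_{jk}$ be the smallest unused element of $Z_j$ if $\varepsilon_{jk}=1$, and the largest if $\varepsilon_{jk}=-1$. Let $W_j$ be the set of elements left over.

*Step 3.* Choose $z_{jm},\dots,z_{jm_j}\in W_j$ so that they form a disjoint union of the following pieces:

- any number of pairs of consecutive elements of $W_j$;
- optionally, the singleton $\{\min W_j\}$;
- exactly when $\sigma_j=-1$, the singleton $\{\max W_j\}$.

List the rest of $W_j$ in any order.

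In the notation of [5], the signs $\varepsilon_{1k}$ record the merger $V^0$, so that $\sigma_1=(-1)^{q_1}$. The first rule in (4.1) is the choice between (4.7) and (4.8) there, and the second is Steps 1–3 there. Finally, $\sigma_j=(-1)^{m-r_j-1}$, and our Step 3 describes the min structures ($\sigma_j=1$) and the max structures ($\sigma_j=-1$) of [5, (4.2)]. The two descriptions therefore produce the same interpolation points.

**THEOREM 4.1** (Mádi-Nagy [5, Theorem 4.2])**.** *Let $1\le m\le m_j\le n_j$ for all $j$, let the sets $Z_j$ be listed by the Min Algorithm, and let $f$ satisfy Assumption 1. Then $L$ in (3.1) is the unique $H$-type polynomial that interpolates $f$ on $Z_H$, and*

$$
f(\mathbf z)\ge L(\mathbf z),\qquad \mathbf z\in Z. \tag{4.2}
$$

*The columns belonging to $Z_H$ form a dual feasible basis $B$ of (1.2), and $E[f(\mathbf X)]\ge E[L(\mathbf X)]$. If $B$ is also primal feasible, this bound is sharp.*

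*Proof.* By Theorems 2.1 and 3.1, only (4.2) needs proof. Every $D_C(\mathbf z)$ in (3.2) is nonnegative by Assumption 1. It remains to show that $w_\beta(\mathbf z)>0$ whenever $\beta$ is a corner in the table and $w_\beta(\mathbf z)\ne0$.

In that case $z_j$ differs from $z_{j0},\dots,z_{j,\beta_j-1}$. So, for $l<\min(\beta_j,m)$, it was still unused when $z_{jl}$ was chosen in Step 2, and $z_j-z_{jl}$ has the sign $\varepsilon_{jl}$. We now go through the three types.

(a) The first $m$ factors of $w_\beta$ have a product of sign $\sigma_j$. Since $z_j\in W_j$, each pair in Step 3 contributes a positive product, $\min W_j$ a positive factor, and $\max W_j$ a negative factor. Thus the product of the remaining factors also has the sign $\sigma_j$.

(b) By (4.1), the sign is

$$
(\varepsilon_{10}\cdots\varepsilon_{1,m-k})\,\varepsilon_{j0}\,(\varepsilon_{j1}\cdots\varepsilon_{j,k-1})
=(\varepsilon_{10}\cdots\varepsilon_{1,m-k})\,\sigma_1\,(\varepsilon_{1,m-1}\cdots\varepsilon_{1,m-k+1})
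=\sigma_1^2=1.
$$

(c) The sign is $\varepsilon_{h0}\varepsilon_{j0}=\sigma_1^2=1$. □

Taking all signs equal to $1$ gives Theorem 4.1 of [5]. If the divided differences in Assumption 1 are nonpositive instead, the theorem applied to $-f$ gives upper bounds and dual feasible bases for the maximization problem.

## 5. A numerical example.

*Example 5.1.* Let $s=3$, $m=m_j=2$, $Z_j=\{0,1,2,3\}$, and $f(\mathbf z)=(z_1+z_2+z_3)^3$. This function satisfies Assumption 1. With $(\varepsilon_{10},\varepsilon_{11})=(1,-1)$, the algorithm lists $Z_1$ as $(0,3,2,1)$ and both $Z_2$ and $Z_3$ as $(3,2,0,1)$.

Of the $64$ subscripts in $N$, nine belong to $H$. They give

$$
L=216+171z_1+23z_1(z_1-3)+\sum_{j=2}^3(z_j-3)\bigl(91+14(z_j-2)+42z_1\bigr).
$$

The other $55$ form eight blocks, and (3.2) reads

$$
\begin{aligned}
f-L={}&\sum_{j=1}^3z_j(z_j-2)(z_j-3)\\
&+\sum_{j=2}^3\bigl(3z_1(z_1-3)(z_j-3)+3z_1(z_j-3)(z_j-2)\bigr)\\
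&+3(z_2-3)(z_3-3)(2z_1+z_2+z_3+6).
\end{aligned}
$$

The three lines correspond to the types (a), (b), and (c). Each of the eight terms is nonnegative on $Z$.
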